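# A short proof of Fisher consistency for the multiclass hinge loss with variable margin

Claude

*Autonomous unpublished manuscript*

**Abstract:** Rodriguez-Lujan and Huerta showed that their $L$-class hinge loss with margin $\lambda$ on positive examples is classification calibrated when $\lambda<0$ or $\lambda>(L-2)/2$. Their proof describes the minimizers of the conditional risk through Karush–Kuhn–Tucker conditions in three ranges of $\lambda$. We give an elementary proof that treats the whole domain at once and solves no optimization problem. If a decision vector predicts a suboptimal class, then moving a fixed amount from its largest coordinate to one other coordinate lowers its risk. The argument allows tied and zero class probabilities, and it yields a linear excess risk bound with an explicit constant.

**MSC subject classifications:** 68T10, 62H30.

**Keywords and phrases:** Multiclass classification, classification calibration, Fisher consistency, hinge loss, excess risk bound.

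## 1. Introduction

Classifiers such as Support Vector Machines are trained with a convex surrogate loss but are judged by their misclassification rate. Classification calibration is the pointwise condition under which approaching the least surrogate risk forces a classifier to approach the Bayes risk. It was studied by Bartlett et al. [3] for two classes, and by Zhang [12] and Tewari and Bartlett [11] for more.

Several natural multiclass hinge losses fail this condition [4, 8, 11]. The loss of Lee et al. [7] satisfies it, and so does the reinforced hinge loss of Liu and Yuan [9] for suitable weights. Rodriguez-Lujan and Huerta [10] introduced a family in which the margin $\lambda$ of the true class is a free parameter. Their main theorem [10, Theorem 2] states that this family is calibrated for $\lambda\in(-\infty,0)\cup((L-2)/2,\infty)$, where $L$ is the number of classes.

The only earlier proof that we know for this entire domain is the original one. It assumes distinct class probabilities and separates the ranges $\lambda<-1$, $-1\le\lambda\le L-1$ and $\lambda>L-1$. In each range it bounds the minimizers, forms a Lagrangian, and examines the configurations allowed by the Karush–Kuhn–Tucker (KKT) conditions. Calibration, however, does not require knowing the minimizers. It is enough to improve each wrong decision vector by a definite amount.

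This paper contributes the following:

- A proof of the theorem by a single transfer between two coordinates. It uses only the definition of the hinge and the sum-to-zero constraint.
- An explicit linear bound on the excess misclassification risk, obtained from the same transfer.
- Short treatments of two side questions: the failure of calibration for the remaining values of $\lambda$, and the uniqueness of minimizers, where the wording of [10] needs a correction.

Section 2 recalls classification calibration. Section 3 introduces the loss and relates our argument to earlier ones. Section 4 states and proves the theorem, and Section 5 concludes. The side questions are settled in Appendix A, on which the main proof does not depend.

## 2. Classification calibration

Let $L\ge2$, let $\Delta_L$ be the probability simplex in $\mathbb R^L$, and let

$$\mathcal F=\Big\{f\in\mathbb R^L:\ \sum_{l=1}^L f_l=0\Big\}.$$

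A decision vector $f\in\mathcal F$ predicts a class in $\arg\max_l f_l$, with ties broken arbitrarily. Let $\Psi_y(f)\ge 0$ be the surrogate loss when the true class is $y$. At a point with class probabilities $P\in\Delta_L$, the conditional risk and its infimum are

$$C_P(f)=\sum_{y=1}^L P_y\Psi_y(f),\qquad C_P^*=\inf_{f\in\mathcal F}C_P(f).$$

**Definition 1** ([11, 12]). *The loss $\Psi$ is classification calibrated if, for every $P\in\Delta_L$ and every class $k$ with $P_k<\max_l P_l$,*

$$\inf\big\{C_P(f):\ f\in\mathcal F,\ f_k=\max_l f_l\big\}>C_P^*.$$

In [10, Definition 1] this notion is restated in terms of minimizers: $C_P$ should have a unique minimizer $\hat f$, and $\arg\max_l\hat f_l=\arg\max_l P_l$. Definition 1 gives this equality for *every* minimizer whenever the most probable class is unique, which includes all the distributions considered in the proof in [10].

The uniqueness clause cannot be taken literally for all $P$, because the theorem would then be false for every $\lambda$ in its domain. Proposition 5 shows this. It also shows that both clauses do hold for all $P$ outside finitely many hyperplanes.

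## 3. Loss functions with variable margin $\lambda$

Write $[t]_+=\max\{t,0\}$. For $\lambda\in\mathbb R$, the loss of [10] is

$$\Psi_y(f)=[\lambda-f_y]_+ +\sum_{j\ne y}[1+f_j]_+,\qquad f\in\mathcal F. \tag{1}$$

Collecting the terms that involve each coordinate gives

$$C_P(f)=\sum_{l=1}^L g_l(f_l),\qquad g_l(t)=P_l\,[\lambda-t]_+ +(1-P_l)\,[1+t]_+. \tag{2}$$

### 3.1. Connection with other losses and earlier proofs

For $\lambda=1$, Eq. (1) is the loss of Huerta et al. [6]. For $\lambda=L-1$, it is twice the reinforced hinge loss [9] with weight $\gamma=1/2$. Deleting its first term gives, up to scaling, the loss of Lee et al. [7].

Comparing a decision vector with a copy altered in two coordinates is a standard device in this subject; see for example [8, 12]. The closest use of it is by Awasthi et al. [2]. They bound the excess risk for sum-to-zero losses of Lee et al.'s type by changing only the scores of the predicted class and of the most probable class. Cases A and B below follow that idea. For the loss (1) it is not sufficient, as explained after the proof. What we add is Case C, together with the observation that a single step size makes the three cases exhaustive.

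Quantitative forms of calibration for Lee et al.'s loss are given in [1, 2]. Frongillo and Waggoner [5] proved that every consistent polyhedral surrogate has a linear excess risk bound. Their theorem takes consistency as a hypothesis, whereas here the linear bound is what establishes it. None of these results is used in our proofs.

## 4. Calibration domain

**Theorem 2.** *Let $L\ge2$ and $\lambda\in(-\infty,0)\cup((L-2)/2,\infty)$, so that*

$$\delta=\min\Big\{1,\ \max\Big\{-\lambda,\ \frac{2\lambda-L+2}{L}\Big\}\Big\} \tag{3}$$

*is positive. For every $P\in\Delta_L$, $f\in\mathcal F$ and $k\in\arg\max_l f_l$, the loss (1) satisfies*

$$C_P(f)-C_P^*\ \ge\ \delta\,\big(\max_l P_l-P_k\big). \tag{4}$$

*In particular, it is classification calibrated.*

*Proof.* Let $i$ be a most probable class. We may assume $P_i>P_k$. Since $f$ sums to zero, $f_k\ge0$. At least one of the following holds:

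$$\text{(A)}\ \ f_k\ge\lambda+\delta,\qquad \text{(B)}\ \ f_i\le\lambda-\delta,\qquad \text{(C)}\ \ f_j\le-1-\delta\ \text{ for some } j.$$

Indeed, if all three failed, then, using $f_k\ge f_i$, we would have

$$0\le f_k<\lambda+\delta\qquad\text{and}\qquad 0=\sum_l f_l>2(\lambda-\delta)-(L-2)(1+\delta).$$

These give $\delta>-\lambda$ and $\delta>(2\lambda-L+2)/L$, contradicting (3).

Choose a case that holds, and put $j=i$ in Cases A and B. In every case $j\ne k$. Obtain $f'\in\mathcal F$ from $f$ by lowering $f_k$ by $\delta$ and raising $f_j$ by $\delta$. By (2), $C_P(f)-C_P(f')=S-T$, where

$$S=g_k(f_k)-g_k(f_k-\delta),\qquad T=g_j(f_j+\delta)-g_j(f_j).$$

Each hinge changes by at most $\delta$, and $[\lambda-f_j]_+$ does not grow. The hinge $[1+f_k]_+$ falls by exactly $\delta$, because $f_k-\delta\ge-1$. Hence $S\ge(1-2P_k)\delta$ in every case.

- **Case A.** The hinge $[\lambda-f_k]_+$ stays zero, so $S=(1-P_k)\delta$, while $T\le(1-P_i)\delta$.
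- **Case B.** The hinge $[\lambda-f_i]_+$ falls by exactly $\delta$, so $T\le(1-2P_i)\delta$.
- **Case C.** The hinge $[1+f_j]_+$ stays zero, so $T\le0$. Also $1-2P_k\ge P_i-P_k$, since $P_i+P_k\le1$.

In each case $S-T\ge\delta(P_i-P_k)$. Since $C_P(f')\ge C_P^*$, this proves (4). □

The proof explains the threshold $(L-2)/2$. Suppose that $f_i=f_k=\lambda\ge0$ and $P_k<P_i<2P_k$. A small transfer from $k$ to $i$ then *raises* the risk, at rate $2P_k-P_i$. A coordinate below $-1$, on the other hand, can receive a small transfer at no cost. The sum-to-zero constraint forces such a coordinate to exist exactly when $2\lambda>L-2$.

The proof also applies if the first term of (1) is multiplied by a weight $w\in[0,1]$: replace $2P_k$ and $2P_i$ by $(1+w)P_k$ and $(1+w)P_i$. Taking $\lambda=L-1$ and $w=\gamma/(1-\gamma)$ recovers the calibration of the reinforced hinge loss for $0\le\gamma\le1/2$ [9].

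Bayes consistency follows directly. For a measurable $f:\mathcal X\to\mathcal F$ with measurable tie-breaking, let $R(f)$ be its misclassification probability and let $R_\Psi(f)=\mathbb E\,\Psi_Y(f(X))$. Let $R^*$ be the Bayes risk and $R_\Psi^*$ the infimum of $R_\Psi$ over all such $f$.

**Corollary 3.** *Under the hypotheses of Theorem 2, for every distribution of $(X,Y)$ and every measurable $f:\mathcal X\to\mathcal F$,*

$$R(f)-R^*\le\delta^{-1}\big(R_\Psi(f)-R_\Psi^*\big).$$

*Here $\delta=1$ whenever $\lambda\le-1$ or $\lambda\ge L-1$.*

*Proof.* At each $x$ where the prediction is suboptimal, apply the transfer above, using the first applicable case and the smallest admissible indices. Elsewhere leave $f(x)$ unchanged. The resulting function $f'$ is measurable. Integrating the pointwise improvement gives $R_\Psi(f)\ge R_\Psi(f')+\delta(R(f)-R^*)$, and $R_\Psi(f')\ge R_\Psi^*$. □

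Two further statements, proved in Appendix A, complete the comparison with [10]. The first is the converse of Theorem 2, which appears in [10, Lemma 7]. The second concerns the formulation in terms of minimizers.

**Proposition 4.** *For $0\le\lambda\le(L-2)/2$, the loss (1) is not classification calibrated.*

**Proposition 5.** *Let $L$ and $\lambda$ be as in Theorem 2.*

*i) For every $P$, a minimizer of $C_P$ exists, and every minimizer $\hat f$ satisfies $\arg\max_l\hat f_l\subseteq\arg\max_l P_l$. Equality holds if the most probable class is unique or if the minimizer is unique.*

*ii) The minimizer is unique if $P_a\notin\{1,\ P_b,\ P_b/2,\ (1+P_b)/2\}$ for all $a\ne b$.*

*iii) The minimizer is not unique if $P$ is uniform.*

## 5. Conclusions

The calibration of the variable margin hinge loss rests on one fact. If the top score belongs to a suboptimal class, an amount $\delta$ of it can be moved profitably, either to a most probable class or to a class with score at most $-1-\delta$. This replaces the three KKT analyses of [10], removes the assumption of distinct probabilities, and gives a linear excess risk bound. The explicit minimizers found in [10] remain useful for studying the training algorithm, but they are not needed for consistency.

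## Appendix A: Proofs of Propositions 4 and 5

Each $g_l$ in (2) is convex and piecewise linear, with breakpoints in $\{-1,\lambda\}$. From left to right, its slopes are

$$-P_l,\ \ 1-2P_l,\ \ 1-P_l\quad(\lambda\ge-1),\qquad\qquad -P_l,\ \ 0,\ \ 1-P_l\quad(\lambda<-1), \tag{5}$$

where the middle piece is absent if $\lambda=-1$.

*Proof of Proposition 4.* Choose $c\in[-1,0]$ with $2\lambda+(L-2)c=0$, and put

$$f=(\lambda,\lambda,c,\dots,c)\in\mathcal F,\qquad P=(2q,q,\dots,q),\qquad q=\frac1{L+1}.$$

By (5), $g_1$ has slope $1-2q$ on $[\lambda,\infty)$, which contains $f_1$. For $l\ge2$, $g_l$ has the same slope on $[-1,\lambda]$, which contains $f_l$. By convexity, for every $h\in\mathcal F$ and every $l$,

$$g_l(h_l)\ge g_l(f_l)+(1-2q)(h_l-f_l).$$

Summing over $l$ gives $C_P(h)\ge C_P(f)$. Thus $f$ is a minimizer with $f_2=\max_l f_l$, although $P_2<P_1$. □

*Proof of Proposition 5.* i) With one slack variable for each hinge, minimizing $C_P$ is a feasible linear program bounded below by zero, so the minimum is attained. The inclusion follows from (4), and it is an equality when $\arg\max_l P_l$ is a single class. Exchanging the coordinates of two equally probable classes preserves $C_P$. A unique minimizer therefore gives the same score to all the most probable classes, and equality holds again.

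ii) Suppose there are two distinct minimizers. By convexity, the segment between them consists of minimizers. By the sum-to-zero constraint, at least two coordinates vary along it. Hence there are a minimizer $h$ and classes $a\ne b$ with $h_a,h_b\notin\{-1,\lambda\}$. No transfer between $a$ and $b$ lowers the risk, so

$$g_a'(h_a)=g_b'(h_b).$$

Let $\lambda\ge-1$. Equating slopes from (5) gives, up to exchanging $a$ and $b$, one of

$$P_a=P_b,\qquad P_a=P_b/2,\qquad P_a=(1+P_b)/2,\qquad P_a=1+P_b.$$

The last of these forces $P_a=1$, so all four are excluded.

Let $\lambda<-1$. The largest coordinate of $h$ is nonnegative and so is not a breakpoint. We may therefore take $a$ to be its index and $b\neq a$ to be one of the varying coordinates. Then $g_a'(h_a)=1-P_a>0$, and (5) forces $P_a=P_b$, which is excluded.

iii) For uniform $P$, all the $g_l$ equal one convex function $g$, so $0$ is a minimizer by Jensen's inequality. Since $\lambda\ne0$, $g$ is affine near $0$. Hence $C_P$ is constant on a neighborhood of $0$ in $\mathcal F$. □

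Distinct probabilities alone do not ensure uniqueness. For $L=2$, $\lambda=2$ and $P=(2/3,1/3)$, the convex function $t\mapsto C_P(t,-t)$ equals $7/3$ throughout $[1,2]$, so all of these points are minimizers.
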